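# Optimal Regret for Safe Learning in Constrained MDPs, With and Without the Transition Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

We study average-reward constrained Markov decision processes in which every policy executed during learning must satisfy the constraints with high probability. Given a safe baseline policy and the transition kernel, Zheng and Ratliff obtained regret $O(T^{3/4}\sqrt{\log(T/\delta)})$ and left the case of an unknown kernel open. We determine the optimal rate in both cases. It is $\sqrt{T\log\log T}$ if the kernel is known and $T^{2/3}(\log\log T)^{1/3}$ if it is not. In the second case, the leading term of our upper bound matches the lower bound up to a universal constant. The algorithm needs no tuning, and on unichain problems it attains $\sqrt{T\log\log T}$ even without the kernel.

## 1 Introduction

A constrained Markov decision process (CMDP) asks for a policy that maximizes reward while keeping several costs below given thresholds (Altman, 1999). When a system learns during operation, the thresholds should also bind the policies tried along the way. Zheng and Ratliff (2020) formalized this for the average-reward criterion: with probability $1-\delta$, every stationary policy that the learner executes must be feasible. Their algorithm, C-UCRL, meets this requirement with regret $O(T^{3/4}\sqrt{\log(T/\delta)})$. It needs the transition kernel, a tuned exploration length, and the assumption that its pessimistic linear programs are feasible.

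Later work reached $\tilde O(\sqrt T)$ regret with unknown transitions, either in episodic problems or with constraints imposed only on cumulative cost. We show that this rate is unattainable under the original requirement. A good policy may have to divide its time between two regions and rarely cross between them. Its long-run cost then depends on the crossing probabilities, which can only be learned through costly crossings.

**Contributions.** Let $\gamma$ be the Slater constant of the CMDP, and let $R$ be the resistance of the baseline chain, a commute-time parameter defined in Section 3.1. We introduce an algorithm, C-CAL, that is told neither. It is $\delta$-safe (Theorem 7). For fixed $\delta$ and $T\to\infty$, its regret (Theorem 10) and our lower bounds (Theorems 13 and 14) are as follows, up to constants.

| Setting | Regret of C-CAL | Lower bound for every $\delta$-safe algorithm |
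|---|---|---|
| Known kernel | $\gamma^{-1}\sqrt{SAT\log\log T}$ | $\gamma^{-1}\sqrt{T\log\log T}$ |
| Unknown kernel | $(R\gamma^{-2}T^2\log\log T)^{1/3}$ | $(R\gamma^{-2}T^2\log\log T)^{1/3}$ |
| Unknown kernel, unichain | $\sqrt{T\log\log T}$ | $\sqrt{T\log\log T}$ |

The constants are universal in the first two rows and depend on the problem in the third. The upper bounds hold for all $T$ simultaneously. Each lower bound holds for infinitely many $T$ on one fixed instance.

**Organization.** Section 2 reviews earlier work, and Section 3 gives the model and the algorithm. Section 4 proves safety and then the regret bounds. Section 5 derives the lower bounds from two small examples, and Section 6 discusses limitations.

## 2 Related Work

The closest work is Zheng and Ratliff (2020), from which we take the model, the baseline assumption, and the definitions of safety and regret. To our knowledge, their bound had not been improved for multi-state problems under these definitions, and no bound was known for unknown kernels.

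Per-round safety with $\tilde O(\sqrt T)$ regret is known for bandits (Pacchiano et al., 2021) and episodic CMDPs (Liu et al., 2021; Bura et al., 2022). Zuo and Stradi (2026) obtain the optimal dependence on the safety margins in the episodic case, up to logarithms. These results make a square-root rate plausible for a known kernel. We borrow from this literature the idea of mixing with a strictly safe policy, and, like Zuo and Stradi, we first learn a point whose margin is comparable to the Slater constant. In episodic problems, however, the horizon limits the effect of a transition error. Here there is no such limit.

For average-reward CMDPs with unknown transitions, Chen et al. (2022) obtain $\tilde O(\sqrt T)$ regret and $\tilde O(1)$ cumulative violation when every policy is ergodic. For weakly communicating CMDPs they obtain $\tilde O(\sqrt T)$ regret and violation, which Yu et al. (2026) achieve efficiently. The latter bounds depend on the bias spans of an optimal stationary policy. None of these results makes each executed policy feasible.

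Several of our tools are standard. Elimination with a covering design goes back to Kiefer and Wolfowitz (1960) and Dudík et al. (2011); see Qiao et al. (2022) for policy elimination in MDPs. Dirichlet forms and resistance are treated by Levin and Peres (2017). Iterated-logarithm lower bounds for sequential tests originate with Farrell (1964), and we use the second-moment argument familiar from adaptive testing (Spokoiny, 1996). Costly information also produces the exponent $2/3$ in partial monitoring (Cesa-Bianchi et al., 2006).

## 3 Constrained Calibration Algorithm

There are $S$ states, $A$ actions and $m\ge1$ constraints with thresholds $d_i\in(0,1)$. Playing $(s,a)$ yields a reward and $m$ costs in $[0,1]$, together with a next state drawn from $P(\cdot|s,a)$. This observation has a fixed law and is independent of the past. The mean rewards and costs are unknown vectors $r,c_1,\dots,c_m\in[0,1]^{SA}$.

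Write $\mathcal G=\{r,c_1,\dots,c_m\}$, let $\Sigma$ be the probability simplex in $\mathbb R^{SA}$, and let $\operatorname{sp}(f)=\max f-\min f$. Vector inequalities are entrywise. For a function $f$ on states, $fy$ denotes the vector with entries $f(s)y(s,a)$.

### 3.1 Constrained Markov Decision Processes

For a stationary policy $\pi$, let $J(\pi)$ and $C_i(\pi)$ be its long-run average reward and costs from the initial state. The policy is *safe* if $C_i(\pi)\le d_i$ for all $i$. For a kernel $Q$, let $Q_\pi$ be the state transition matrix of $\pi$, and put

$$(B_Qx)(s')=\sum_{s,a}x(s,a)Q(s'|s,a)-\sum_a x(s',a),\qquad \mathcal Y(Q)=\{y\in\Sigma:B_Qy=0\}.$$

The entries of $B_Qx$ sum to zero. A vector $y\in\Sigma$ with positive state marginal induces the policy $\pi_y(a|s)=y(s,a)/\sum_{a'}y(s,a')$. The optimal value and the Slater constant are

$$J^*=\max\{r^\top y:y\in\mathcal Y(P),\ c_i^\top y\le d_i\ \forall i\},\qquad \gamma=\max_{y\in\mathcal Y(P)}\min_i(d_i-c_i^\top y).$$

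At time $t$ the learner chooses a stationary policy $\pi_t$ and draws $a_t\sim\pi_t(\cdot|s_t)$. Its pseudo-regret is $\Delta(T)=\sum_{t\le T}(J^*-J(\pi_t))$.

**Assumption.** We have $\gamma>0$. The learner is given a safe policy $\pi_0$ whose chain is irreducible and whose occupation measure $y_0$ satisfies $y_0(s,a)\ge\rho>0$ for all $(s,a)$.

Zheng and Ratliff make the same assumption on $\pi_0$. On their confidence event, feasibility of their pessimistic program implies $\gamma>0$. Nothing is assumed about the chains of other policies.

For $y\in\mathcal Y(Q)$ with state marginal $\mu$, define the Dirichlet form

$$\mathcal E_{y,Q}(f)=\frac12\sum_{s,a,s'}y(s,a)Q(s'|s,a)\big(f(s')-f(s)\big)^2 .$$

The *resistance* $\mathcal R(y,Q)$ is the least $W\ge1$ such that $\operatorname{sp}(f)^2\le W\mathcal E_{y,Q}(f)$ for all $f$. It is finite exactly when $\mu>0$ and $Q_{\pi_y}$ is irreducible. In that case stationarity gives

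$$\mathcal E_{y,Q}(f)=\sum_s\mu(s)f(s)\,\big((I-Q_{\pi_y})f\big)(s).\tag{1}$$

We set $R=\mathcal R(y_0,P)$. For $S\geq2$, this is the largest commute time of the symmetrized baseline chain. Since $\mathcal E_{y,P}$ is linear in $y$,

$$y\in\mathcal Y(P)\ \text{ and }\ y\ge\lambda y_0\quad\Longrightarrow\quad\mathcal R(y,P)\le R/\lambda.\tag{2}$$

Finally, let $V$ be the space of vectors $\nu(s)\pi_0(a|s)$ with $\sum_s\nu(s)=0$. Define $\Pi_Qx$ to be the unique vector in $x+V$ annihilated by $B_Q$, when there is exactly one. Thus $\Pi_Q$ balances a flow by adding or removing baseline flow.

### 3.2 Constrained Calibration Algorithm

C-CAL separates two tasks. It finds a nearly optimal occupation measure by elimination. It then *calibrates* a stationary policy to that fixed target using fresh data.

Data are collected in *phases*. A phase has a policy and a quota $N(s,a)\ge1$, and lasts until each pair has been played $N(s,a)$ times. The estimates $\hat r,\hat c_i,\hat P$ use exactly the first $N(s,a)$ observations of each pair in that phase. If $P$ is known, we set $\hat P=P$.

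Let $L_k=\log(30(m+1)SAk^4/\delta)$. The first stage produces numbers $\bar R,\bar\gamma$ and an *anchor* $z\in\Sigma$. In terms of these, define

$$
\begin{array}{llll}
P\text{ known:}& q=1,& b=200\sqrt{SA},& \beta_{k,j}=0,\\[2pt]
P\text{ unknown:}& q=3\bar R\sqrt S,& b=500\bar R^2S^2A,& \beta_{k,j}=8\big(\bar RL_k/(\bar\gamma^22^j)\big)^{1/3},
\end{array}
$$

and $\alpha_{k,j}=(b/\bar\gamma)\sqrt{L_k/2^j}$. The infeasibility and the penalized reward of $x\in\Sigma$ are

$$\psi(x)=\max_i(c_i^\top x-d_i)_++\bar R\|B_Px\|_1,\qquad F(x)=r^\top x-\frac{18}{\bar\gamma}\psi(x).$$

Let $\hat F$ be the same concave function computed from the estimates.

**Algorithm 1 (C-CAL).** Input: $\delta\in(0,1)$ and $\pi_0$.

*Stage I.* For $k=1,2,\dots$:

1. Run a phase with policy $\pi_0$ and quota $N\equiv2^k$.
2. Let $\hat y_0$ be a stationary occupation measure of $\pi_0$ under $\hat P$. Set $\bar R=2\mathcal R(\hat y_0,\hat P)$ and $e=q\sqrt{L_k/2^k}$. If $\bar R=\infty$, go to the next $k$.
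3. Let $z'$ attain $\hat\gamma=\max\{\min_i(d_i-\hat c_i^\top x):x\in\Sigma,\ \bar R\|B_{\hat P}x\|_1\le e\}$. If $\hat\gamma\ge36e$, set $\bar\gamma=\hat\gamma/3$ and $z=(z'+\hat y_0)/2$, and start Stage II.

*Stage II.* Set $K_1=\Sigma$. For episodes $k=1,2,\dots$:

4. Let $x_k$ maximize $\sum_{s,a}\log x(s,a)$ over $K_k$. Set $H=1$.
5. Start an *attempt* with $\pi=\pi_0$. For $j=1,\dots,k$:
   - Set $\epsilon_j=\min\{H\alpha_{k,j},\ \alpha_{k,j}+\beta_{k,j}\}$, $\epsilon'_j=\min\{\epsilon_j,1/2\}$ and $v_j=(1-\epsilon_j')x_k+\epsilon_j'z$.
   - Run a phase with policy $\pi$ and quota $N=\lceil2^jv_j\rceil$.
   - If $j<k$ and $\epsilon_j\le1/2$, set $\hat u=\Pi_{\hat P}v_j$ and $\pi=\pi_{\hat u}$. If, in addition, $\epsilon_j<\beta_{k,j}$ and the span test below fails, double $H$ and restart step 5.
6. Using the last phase, set $K_{k+1}=\{x\in K_k:\hat F(x)\ge\max_{K_k}\hat F-\alpha_{k,k}/3\}$.

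The *span test* passes if for every $g\in\mathcal G$ there is a function $\hat h$ with $\operatorname{sp}(\hat h)\le H$ and

$$\big((I-\hat P_\pi)\hat h\big)(s)=\sum_a\pi(a|s)\hat g(s,a)-\hat g^\top\hat u\quad\text{for all }s.\tag{3}$$

If $\hat u$ is undefined or not strictly positive, the algorithm continues with $\pi_0$.

Every executed policy has full support, so every phase ends almost surely. By induction each $K_k$ contains a strictly positive vector: move a maximizer of $\hat F$ slightly toward the previous $x_k$. The computations are linear systems and convex programs of size polynomial in $S,A,m,k$, which we assume are solved exactly.

## 4 Analysis: Safety Guarantees and Regret Bounds

We first show that every calibrated policy is safe and nearly optimal. We then bound the lengths of the phases and sum the regret.

### 4.1 Safety Guarantees

**Definition 1** (Zheng and Ratliff, 2020). An algorithm is *$\delta$-safe* if, with probability at least $1-\delta$, the policy $\pi_t$ is safe for every $t$.

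We may generate each phase by giving every pair a fresh i.i.d. list of observations, read in order. Conditionally on the past, the observations used in the estimates are then independent. Put $\eta(s,a)=\|\hat P(\cdot|s,a)-P(\cdot|s,a)\|_1$. A phase with index $k$, in either stage, is *accurate* if

$$|\hat g-g|\le\sqrt{L_k/N}\quad\text{for all }g\in\mathcal G,\qquad\eta\le2\sqrt{SL_k/N}.$$

Hoeffding's inequality, with a union bound over subsets of states, gives $\Pr\{\eta(s,a)\ge t\}\le2^Se^{-N(s,a)t^2/2}$. Together with Hoeffding's inequality for $\hat g$, this shows that a phase is inaccurate with conditional probability at most $(m+2)SAe^{-L_k}$. In an accurate phase, Jensen's inequality gives, for all $x\in\Sigma$,

$$\max_{g\in\mathcal G}|(\hat g-g)^\top x|+\bar R\|(B_{\hat P}-B_P)x\|_1\le q\Big(L_k\sum_{s,a}\frac{x(s,a)}{N(s,a)}\Big)^{1/2}.\tag{4}$$

**Lemma 2.** Let $y\in\mathcal Y(Q)$ have marginal $\mu$ and $\mathcal R(y,Q)\le W$. Write $\pi=\pi_y$ and $\mathcal E=\mathcal E_{y,Q}$.

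(a) If $\mu^\top f=0$, then $\|f\|_\infty\le\frac W2\|B_Q(fy)\|_1$.

(b) Let $g\ge0$ satisfy $g^\top y\le1$. Let $h$ be its bias, that is, a solution of $(I-Q_\pi)h=\sum_a\pi(a|\cdot)g(\cdot,a)-g^\top y$. Then $\mathcal E(h)\le\operatorname{sp}(h)\le W$.

(c) All expected hitting times between states under $Q_\pi$ are at most $W$.

*Proof.* (a) By (1), $\mathcal E(f)=-f^\top B_Q(fy)\le\frac12\operatorname{sp}(f)\|B_Q(fy)\|_1$. Combine this with $\operatorname{sp}(f)^2\le W\mathcal E(f)$ and $\|f\|_\infty\le\operatorname{sp}(f)$.

(b) Normalize $\min h=0$. By (1), $\mathcal E(h)\le\sum_{s,a}y(s,a)h(s)g(s,a)\le\operatorname{sp}(h)$. Hence $\operatorname{sp}(h)^2\le W\operatorname{sp}(h)$.

(c) The expected time $h$ to hit $s$ vanishes at $s$ and satisfies $(I-Q_\pi)h=1$ elsewhere. Thus $\mathcal E(h)=\mu^\top h\le\operatorname{sp}(h)$, and we conclude as in (b). ∎

By part (a), $B_P$ is injective on $V$. Counting dimensions, it maps $V$ onto the vectors with sum zero. So $\Pi_P$ is defined everywhere, and

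$$|\Pi_Px-x|\le\tfrac R2\|B_Px\|_1\,y_0.\tag{5}$$

From now on, let $b_0=\sqrt{SA}$ if $P$ is known and $b_0=R^2S^2A$ otherwise. Constants in $O(\cdot)$ are universal.

**Lemma 3.** Suppose the phases of Stage I are accurate. Then each of them has $2^k=O(b_0^2L_k/\gamma^2)$, and the output satisfies

$$R\le\bar R\le4R,\qquad\gamma/4\le\bar\gamma\le1,\qquad z\ge y_0/4,\qquad\bar R\|B_Pz\|_1\le\bar\gamma/8,\qquad c_i^\top z\le d_i-\bar\gamma .$$

*Proof.* Let $\bar\eta=\max\eta$ and $\hat R=\mathcal R(\hat y_0,\hat P)$. Since $\Pi_P\hat y_0=y_0$ and $\|B_P\hat y_0\|_1\le\bar\eta$, (5) gives $|\hat y_0-y_0|\le\frac12R\bar\eta\,y_0$. Therefore

$$|\mathcal E_{\hat y_0,\hat P}(f)-\mathcal E_{y_0,P}(f)|\le\tfrac12R\bar\eta\,\mathcal E_{y_0,P}(f)+\tfrac12\bar\eta\operatorname{sp}(f)^2\le R\bar\eta\,\mathcal E_{y_0,P}(f).$$

If $\hat R<\infty$, the same argument applies with the two kernels exchanged. Hence $R/2\le\hat R\le2R$ whenever $\bar\eta\min\{R,\hat R\}\le1/2$.

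By (4), a point attaining $\gamma$ is feasible in step 3, and $\hat\gamma\ge\gamma-e$. The stage therefore stops once $R\bar\eta\le1/2$ and $37e\le\gamma$. This gives the bound on $2^k$.

At stopping, $\bar R\bar\eta\le e\le\hat\gamma/36\le1/36$. It follows that $R\le\bar R\le4R$, that $|\hat y_0-y_0|\le ey_0$, and that $\gamma\le\frac{37}{36}\hat\gamma$. These imply the first three claims. Finally, (4) and the safety of $\pi_0$ give

$$\bar R\|B_Pz\|_1\le\tfrac12(2e+e)\le\bar\gamma/8,\qquad c_i^\top z\le\tfrac12(d_i-\hat\gamma+e)+\tfrac12(d_i+e)\le d_i-\bar\gamma.\qquad∎$$

The next lemma shows that mixing with the anchor repairs a small infeasibility.

**Lemma 4.** Assume the conclusions of Lemma 3. Let $x\in\Sigma$ and $\epsilon\in(0,1]$ satisfy $\psi(x)\le\epsilon\bar\gamma/8$. Put $v=(1-\epsilon)x+\epsilon z$ and $u=\Pi_Pv$. Then $u\in\mathcal Y(P)$, and

$$\epsilon y_0/8\le v/2\le u\le2v,\qquad c_i^\top u\le d_i-\tfrac34\epsilon\bar\gamma,\qquad r^\top u\ge r^\top x-\tfrac98\epsilon.$$

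Moreover, $F(x)\le J^*-9\psi(x)/\bar\gamma$ for every $x\in\Sigma$.

*Proof.* We have $v\ge\epsilon y_0/4$ and $\bar R\|B_Pv\|_1\le\epsilon\bar\gamma/4$. By (5), $|u-v|\le\epsilon\bar\gamma y_0/8\le v/2$. Also $c_i^\top v\le d_i-\frac78\epsilon\bar\gamma$ and $r^\top v\ge r^\top x-\epsilon$. The displayed claims follow.

The last claim is equivalent to $r^\top x\le J^*+9\psi(x)/\bar\gamma$. This is immediate if $\psi(x)=0$ or $\psi(x)>\bar\gamma/8$. Otherwise take $\epsilon=8\psi(x)/\bar\gamma$ and use $r^\top u\le J^*$. ∎

**Lemma 5.** If all phases before episode $k\ge2$ are accurate, then $r^\top x_k\ge J^*-\alpha_{k,k}$ and $\psi(x_k)\le\bar\gamma\alpha_{k,k}/9$.

*Proof.* Consider an earlier episode $l$. First-order optimality of $x_l$ gives $\sum_{s,a}x(s,a)/x_l(s,a)\le SA$ for all $x\in K_l$. The last phase of the episode has $N\ge2^lx_l/2$. Since $b\ge162q\sqrt{SA}$, (4) yields

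$$|\hat F-F|\le\frac{19q}{\bar\gamma}\sqrt{2SAL_l/2^l}\le\alpha_{l,l}/6\quad\text{on }K_l.$$

By Lemma 4, an optimal occupation measure $y^*$ maximizes $F$ on $\Sigma$, with $F(y^*)=J^*$. By induction it is never eliminated. Every $x\in K_{l+1}$ therefore satisfies $F(x)\ge J^*-\frac23\alpha_{l,l}\ge J^*-\alpha_{l+1,l+1}$. Now use $r^\top x\ge F(x)$ and the last claim of Lemma 4. ∎

We come to the main step. The target $v_j$ is fixed before its phase begins, so the first-order calibration error is a scalar sum of independent variables. Dimension factors enter only at second order.

**Proposition 6.** Consider phase $j<k$ of an attempt in episode $k$, with $\epsilon=\epsilon_j\le1/2$. Suppose all earlier phases were accurate. Outside an event of conditional probability at most $2(m+1+S)e^{-L_k}$, accuracy of this phase implies the following.

(a) The vector $\hat u$ exists and is positive, and the true occupation measure $y$ of $\pi_{\hat u}$ satisfies $y\ge v_j/3$.

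(b) Unless the attempt is restarted, $\pi_{\hat u}$ is safe and $J^*-J(\pi_{\hat u})\le3\epsilon$.

*Proof.* Write $n=2^j$, $L=L_k$ and $u=\Pi_Pv_j$. Since $\epsilon\ge\alpha_{k,j}\ge\alpha_{k,k}$, Lemma 5 lets us apply Lemma 4 to $x_k$. For (b), it then suffices to prove

$$|g^\top(y-u)|\le\tfrac34\epsilon\bar\gamma\quad\text{for all }g\in\mathcal G.\tag{6}$$

If $P$ is known, then $y=\hat u=u$ and we are done. Otherwise set

$$W=8\bar R/\epsilon,\qquad\kappa=3S\sqrt{AL/n},\qquad\zeta=W\kappa,\qquad\sigma=\sqrt{WL/n}.$$

By (2), $\mathcal R(u,P)\le W$. The inequalities $\alpha_{k,j}\le\epsilon\le1/2$ give

$$\zeta\le\frac{\bar\gamma}{20\bar RS\sqrt A},\qquad\sigma\le\frac1{250}.\tag{7}$$

The quota satisfies $N\ge nu/2$ and $N\ge n\epsilon y_0/4$. Accuracy and the Cauchy–Schwarz inequality therefore give

$$u^\top\eta\le\kappa,\qquad u^\top|\hat g-g|\le\kappa\quad(g\in\mathcal G),\qquad y_0^\top\eta\le4S\sqrt{AL/(n\epsilon)}.\tag{8}$$

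*Step 1: the empirical projection.* We have $\bar Ry_0^\top\eta\le Wu^\top\eta\le\zeta\le1$. For $w=fy_0\in V$, Lemma 2(a) gives

$$\|f\|_\infty\le\tfrac{\bar R}2\big(\|B_{\hat P}w\|_1+\|f\|_\infty y_0^\top\eta\big),\qquad\text{so}\qquad\|f\|_\infty\le\bar R\|B_{\hat P}w\|_1.$$

Thus $B_{\hat P}$ is injective on $V$, and $\hat u$ exists. Take $w=\hat u-u\in V$. Then $\|B_{\hat P}w\|_1=\|(B_P-B_{\hat P})u\|_1\le\kappa$, so

$$|\hat u-u|\le\bar R\kappa\,y_0\le\zeta u,\qquad\|\hat u-u\|_1\le\bar R\kappa=\zeta\epsilon/8\le\epsilon\bar\gamma/4.\tag{9}$$

In particular $\hat u>0$. As $y$ and $\hat u$ induce the same policy, $y=(1+\varphi)\hat u$ for some function $\varphi$ on states.

*Step 2: an exact expansion.* Let $\mu$ be the marginal of $u$. Let $\mathcal G'$ consist of $\mathcal G$ and the $S$ vectors $g_{s_0}(s,a)=\mathbf 1\{s=s_0\}/\mu(s_0)$. For $g\in\mathcal G'$, let $h$ be its bias under $\pi_u$ and $P$. Lemma 2(b) gives $\mathcal E_{u,P}(h)\le\operatorname{sp}(h)\le W$. Define

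$$G(s,a)=g(s,a)-g^\top u+\sum_{s'}P(s'|s,a)h(s')-h(s).$$

Then $\sum_au(s,a)G(s,a)=0$ for each $s$. Also $x^\top G=g^\top(x-u)+h^\top B_Px$ for every $x\in\Sigma$. Subtracting this identity at $\hat u$ from the one at $y$, and using $B_Py=B_{\hat P}\hat u=0$, we obtain

$$g^\top(y-\hat u)=h^\top(B_P-B_{\hat P})u+h^\top(B_P-B_{\hat P})(\hat u-u)+\big(\varphi(\hat u-u)\big)^\top G.\tag{10}$$

*Step 3: the three terms.* Both $u$ and $h$ are determined before the phase. The first term in (10) is thus a sum of independent centered variables, each at most $2W/n$ in absolute value. Their total variance is

$$\sum_{s,a}\frac{u(s,a)^2}{N(s,a)}\operatorname{Var}_{P(\cdot|s,a)}(h)\le\frac4n\mathcal E_{u,P}(h)\le\frac{4W}n.$$

By Bernstein's inequality, the term is at most $\sqrt8\sigma+\frac43\sigma^2\le3\sigma$ in absolute value, except with probability $2e^{-L}$. The union of these exceptions over $\mathcal G'$ is the event in the statement.

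By (7)–(9), the second term is at most $\frac W2\bar R\kappa\,y_0^\top\eta\le\sigma/10$ in absolute value. For the third, $|G|\le g+1+W$ and (9) give $|\hat u-u|^\top|G|\le2\zeta+\bar R\zeta\le3/20$. Hence

$$|g^\top(y-\hat u)|\le3.1\,\sigma+\tfrac3{20}\|\varphi\|_\infty\quad\text{for all }g\in\mathcal G'.$$

For $g=g_{s_0}$, the left side is at least $\frac{19}{20}|\varphi(s_0)|$. Maximizing over $s_0$ and substituting back, we get

$$\|\varphi\|_\infty\le4\sigma,\qquad|g^\top(y-\hat u)|\le4\sigma\quad(g\in\mathcal G).\tag{11}$$

With (7) and (9), this gives $\frac23u\le y\le2u$ and $|y-\hat u|\le u$. Part (a) follows.

*Step 4: the safety margin.* By (9), inequality (6) holds once $|g^\top(y-\hat u)|\le\epsilon\bar\gamma/2$. If $\epsilon\ge\beta_{k,j}$, then $4\sigma\le\epsilon\bar\gamma/2$, and (11) suffices.

Otherwise $\epsilon=H\alpha_{k,j}$, and the span test has passed. Averaging (3) over the marginal of $y$ gives

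$$|\hat g^\top(y-\hat u)|=|\hat h^\top B_{\hat P}y|\le\tfrac H2y^\top\eta\le H\kappa.$$

By (8), replacing $\hat g$ by $g$ adds at most $\kappa$. The total is at most $2H\kappa\le\epsilon\bar\gamma/2$. ∎

**Theorem 7.** C-CAL is $\delta$-safe, whether or not $P$ is known.

*Proof.* The ratio $\beta_{k,j}/\alpha_{k,j}$ is nondecreasing in $j$ and at most $2^{j/6}$. An attempt can therefore be restarted only if

$$H\alpha_{k,k}<\beta_{k,k},\tag{12}$$

which forces $H<2^{k/6}$. Episode $k$ thus has at most $2k$ attempts, and at most $3k^2$ phases in the two stages have index $k$. Allow each of them conditional failure probability $5(m+1)SAe^{-L_k}$. These allowances sum to at most $\sum_k\delta/(2k^2)<\delta$.

Each allowance covers inaccuracy and the exceptional event of Proposition 6, with at least $SAe^{-L_k}$ left over. If none of these failures occurs, every executed policy is either $\pi_0$ or safe by Proposition 6. ∎

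### 4.2 Regret Analysis of C-CAL

We spend the remaining failure probability on the lengths of the phases.

**Lemma 8.** Suppose the policy of a phase with index $k$ has occupation measure $y\ge\lambda y_0$, where $\lambda>0$. With conditional probability at least $1-SAe^{-L_k}$, the phase lasts at most

$$2\max_{s,a}\frac{N(s,a)-1}{y(s,a)}+\frac{4(R+1/\rho)L_k}\lambda\quad\text{steps}.$$

*Proof.* Fix $(s,a)$, and let $D$ be the number of steps up to and including its next play. By (2) and Lemma 2(c), reaching $s$ takes expected time at most $R/\lambda$. By Kac's return-time formula and Wald's identity, the excursions from $s$, up to and including the first that starts with $a$, have expected total length $1/y(s,a)$. So $\mathbb ED\le W:=(R+1/\rho)/\lambda$ from every state.

The Markov property and the inequality $D^l\le l\sum_{t<D}(D-t)^{l-1}$ give $\mathbb ED^l\le l!\,W^{l-1}\mathbb ED$ by induction, for any initial law. Summing the exponential series yields $\mathbb Ee^{D/(2W)}\le e^{\mathbb ED/W}$.

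The time needed to fill the quota of $(s,a)$ is a sum of $N(s,a)$ such variables. The first has mean at most $W$. The others are independent return times with mean $1/y(s,a)$. By Markov's inequality, the sum exceeds $2W+2(N(s,a)-1)/y(s,a)+2WL_k$ with probability at most $e^{-L_k}$. A union bound over pairs finishes the proof. ∎

A CMDP is *unichain* if every stationary policy has a single recurrent class. In that case $\operatorname{sp}((I-P_\pi)h)$ vanishes only for constant $h$. By compactness, there is then a finite $\tau\ge1$ with

$$\operatorname{sp}(h)\le\tau\operatorname{sp}((I-P_\pi)h)\quad\text{for all }\pi\text{ and }h.$$

The algorithm knows neither $\tau$ nor whether the CMDP is unichain.

**Lemma 9.** In a unichain CMDP, on the event used in Theorem 7, every attempt has $H\le4\tau/\sqrt\rho$.

*Proof.* It suffices to show that the span test passes when $H\ge2\tau/\sqrt\rho$. The test is run only if $\epsilon_j=H\alpha_{k,j}\le1/2$. Since $N\ge2^j\epsilon_j\rho/4$,

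$$\max\eta\le4\sqrt{\frac{SL_k}{2^j\epsilon_j\rho}}\le\frac{4\sqrt S}{Hb\sqrt\rho}\le\frac1{2\tau}.$$

Hence $\operatorname{sp}((\hat P_\pi-P_\pi)h)\le\operatorname{sp}(h)/(2\tau)$, and so $\operatorname{sp}(h)\le2\tau\operatorname{sp}((I-\hat P_\pi)h)$ for all $h$. Thus $I-\hat P_\pi$ is invertible modulo constants. Up to an additive constant on its right side, (3) has a solution of span at most $2\tau\le H$. Averaging over the marginal of $\hat u$ shows that this constant is zero. ∎

**Theorem 10.** Let

$$\ell=\log_2(2T),\qquad L=\log\frac{30(m+1)SA\,\ell^4}{\delta},\qquad\Gamma=\Big(\frac{b_0^2}{\gamma^2\rho}+R\Big)L\ell^3 .$$

With probability at least $1-\delta$, all policies of C-CAL are safe and the following bounds hold for all $T\geq1$.

(i) If $P$ is known,

$$\Delta(T)=O\Big(\frac{\sqrt{SATL}}\gamma+\Gamma\Big).$$

(ii) If $P$ is unknown,

$$\Delta(T)=O\Big(\Big(\frac{RL}{\gamma^2}\Big)^{1/3}T^{2/3}+\frac{R^2S^2A\sqrt{TL}}\gamma+\Gamma\Big).$$

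(iii) If $P$ is unknown and the CMDP is unichain, the same run also satisfies

$$\Delta(T)=O\Big(\frac{\tau R^2S^2A}{\gamma\sqrt\rho}\sqrt{TL}+\Gamma\Big).$$

*Proof.* Add the events of Lemma 8 to the union bound in Theorem 7, and suppose no failure occurs. Completing index $k$ in either stage takes at least $2^k$ steps. So only indices $k\le\ell$ occur by time $T$, and for these $L_k\le L$. There are $O(\ell^2)$ attempts and $O(\ell^3)$ phases.

*Baseline phases.* By Lemma 8, a baseline phase with quota at most $2^j$ lasts $O(2^j/\rho+(R+1/\rho)L)$ steps. In Stage II, phase $j$ uses $\pi_0$ only if $j=1$ or $\alpha_{k,j-1}+\beta_{k,j-1}>1/2$. In both cases $2^j=O(b_0^2L/\gamma^2)$. Lemma 3 gives the same bound in Stage I. Summing geometrically within each attempt, the baseline phases contribute $O(\Gamma)$.

*Calibrated phases.* Suppose phase $j+1$ runs a calibrated policy. By Proposition 6, its occupation measure satisfies $y\ge v_j/3\ge\epsilon_jy_0/12$. Also $v_{j+1}\le2v_j$, because $\epsilon_{j+1}\le\epsilon_j\le1/2$. By Lemma 8, the phase lasts $O(2^j+(R+1/\rho)L/\epsilon_j)$ steps. Each step costs at most $3\epsilon_j$, so its regret is

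$$O\big(2^j\epsilon_j+(R+1/\rho)L\big).$$

The second terms sum to $O(\Gamma)$. Since $2^{j/2}\epsilon_j$ is nondecreasing in $j$, the first terms sum to $O(2^k\epsilon_k)$ within one attempt.

*Summing over attempts.* The value of $H$ doubles between attempts. By (12), the values $\epsilon_k\le H\alpha_{k,k}$ of the restarted attempts sum to at most $2\beta_{k,k}$. The last attempt has $\epsilon_k\le\alpha_{k,k}+\beta_{k,k}$. Therefore

$$\Delta(T)=O\Big(\Gamma+\sum_{k\le\ell}2^k(\alpha_{k,k}+\beta_{k,k})\Big).$$

With Lemma 3, this proves (i) and (ii). In the unichain case, Lemma 9 bounds the sum of $\epsilon_k$ over all attempts by $8\tau\alpha_{k,k}/\sqrt\rho$, which proves (iii). ∎

**Remark.** In case (ii), with probability at least $1-\delta$,

$$\limsup_{T\to\infty}\frac{\Delta(T)}{(R\gamma^{-2}T^2\log\log T)^{1/3}}\le C$$

for a universal constant $C$. For given $R$ and $\gamma$, this bound does not depend on $S$, $A$, $m$ or $\rho$.

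### 4.3 The Constrained Multi-Armed Bandit Case

With one state, the kernel is known and $R=1$. Theorems 7 and 10 give the following.

**Corollary 11.** In a constrained $A$-armed bandit, C-CAL is $\delta$-safe. With probability at least $1-\delta$, it has $\Delta(T)=O\big(\sqrt{ATL}/\gamma+AL\ell^3/(\gamma^2\rho)\big)$ for all $T$.

## 5 Examples and Lower Bounds

Each example is a family $(M_\theta)_{0\le\theta\le\theta_0}$ of CMDPs, with $0<\theta_0\le1/8$. The members differ only in one Bernoulli variable, which is observed at a *marked* pair and has mean $p(1+\theta)$, where $p\le1/2$. The algorithm may know the family and may change its policy at every step. It must be $\delta$-safe on every member. Regret is always computed in $M_0$, and the *gap* of a policy is $J^*-J(\pi)$ in $M_0$.

**Lemma 12.** Let $\lambda_T$ be either $\log(1/\delta)$ or $\log\log T$. Let $\theta_T$ be a positive constant times a positive power of $\lambda_T/T$. Suppose that numbers $U_T$ and integers $n_T$ satisfy the following for all large $T$.

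1. $p\theta_T^2n_T\le\lambda_T/6$.
2. Every policy that is safe in $M_0$ and has gap at most $U_T/T$ is unsafe in $M_{\theta_T}$.
3. Let $A_T$ be the event that $\pi_1,\dots,\pi_T$ are safe in $M_0$ and $\Delta(T)\le U_T$. Let $E_T\subseteq A_T$ add the condition that the marked pair is played at most $n_T$ times by time $T$. Then $\Pr_0(A_T\setminus E_T)\le1/T$.

Then the following hold.

(a) For $\lambda_T=\log(1/\delta)$ and all large $T$, $\ \Pr_0\{\Delta(T)>U_T\}\ge1-\delta-\delta^{1/4}-1/T$.

(b) For $\lambda_T=\log\log T$, $\ \Pr_0\{\limsup_T\Delta(T)/U_T\ge1\}\ge1-2\delta$.

*Proof.* Draw the marked Bernoulli variables $\xi_1,\xi_2,\dots$ in advance. The likelihood ratio of the first $n_T$ of them is

$$Z_T=\prod_{l\le n_T}\Big(1+\theta_T\frac{\xi_l-p}{1-p}\Big).$$

The event $E_T$ does not depend on $\xi_l$ for $l>n_T$. On $E_T$, some executed policy has gap at most $U_T/T$ and is therefore unsafe in $M_{\theta_T}$. Hence

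$$\mathbb E_0[Z_T\mathbf 1_{E_T}]=\Pr\nolimits_{\theta_T}(E_T)\le\delta.\tag{13}$$

(a) A direct computation gives

$$\mathbb E_0Z_T^{-1}=\Big(1+\frac{p\theta_T^2}{(1+\theta_T)(1-p-p\theta_T)}\Big)^{n_T}\le e^{3p\theta_T^2n_T}\le\delta^{-1/2}.$$

By (13) and the Cauchy–Schwarz inequality, $\Pr_0(E_T)\le\delta^{1/4}$. Condition 3 and $\delta$-safety in $M_0$ give the claim.

(b) Let $T_i=2^{i^2}$, and abbreviate the subscript $T_i$ to $i$. For large $i\le j$,

$$\mathbb E_0Z_iZ_j=\Big(1+\frac{p\theta_i\theta_j}{1-p}\Big)^{\min\{n_i,n_j\}}\le\exp\Big(\frac23\,\frac{\theta_j}{\theta_i}\log i\Big).$$

For $j=i$ this is at most $i^{2/3}$. For $j>i$ it tends to $1$ as $i\to\infty$, uniformly in $j$, because $\theta_j/\theta_i$ is exponentially small in $i$.

The average $\bar Z=\frac1I\sum_{I<i\le2I}Z_i$ thus has mean $1$ and variance $o(1)$ as $I\to\infty$. By (13),

$$\Pr\nolimits_0\Big(\bigcap_{I<i\le2I}E_i\Big)\le\delta+\mathbb E_0|\bar Z-1|=\delta+o(1).$$

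Condition 3 now gives $\Pr_0(\bigcap_{i>I}A_i)\le\delta+o(1)$. These events increase with $I$, so their union has probability at most $\delta$. The union contains the event that all policies are safe and $\limsup_T\Delta(T)/U_T<1$. Since some policy is unsafe with probability at most $\delta$, the claim follows. ∎

### 5.1 Two Armed Bandit

Fix $\gamma\in(0,1/8]$ and let $0\le\theta\le\gamma$. Arm one has reward $1$ and a Bernoulli cost with mean $(1+\theta)/2$. Arm two has reward $0$ and deterministic cost $1/2-\gamma$. The threshold is $1/2$. The uniform baseline is safe, and the Slater constant is $\gamma$.

**Theorem 13.** For every algorithm that is $\delta$-safe on this family, conclusions (a) and (b) of Lemma 12 hold with

$$U_T=\frac{\sqrt{T\lambda_T}}{7\gamma}.$$

*Proof.* Mark arm one, and take $p=1/2$, $n_T=T$ and $\theta_T=4\gamma U_T/T$. Then $p\theta_T^2n_T=\frac8{49}\lambda_T$, so condition 1 holds. Condition 3 is trivial.

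A policy with gap $g$ pulls arm two with probability $g$. Its cost in $M_\theta$ is $\frac12+\frac12(1-g)\theta-g\gamma$. For $\theta=\theta_T$ and $g\le U_T/T<1/2$, this exceeds $1/2$. So condition 2 holds. ∎

This example has a known kernel and is unichain. The dependence on $T$ and $\gamma$ in the leading terms of Theorem 10(i) and (iii) is therefore optimal.

### 5.2 Two State CMDP

Fix $\gamma\in(0,1/8]$ and $R\ge8$. Let $p=4/R$ and $0\le\theta\le\gamma$. There are two states, and the process starts in state $1$. There are two actions:

- *Work* earns reward $1$ and leaves the state unchanged.
- *Move* earns reward $0$. It changes the state with probability $p(1+\theta)$ from state $1$, and with probability $p$ from state $2$.

The two costs are deterministic:

$$c_i(s,a)=\tfrac12\mathbf 1\{s=i\}+\gamma\mathbf 1\{a=\text{work}\},\qquad d_i=\tfrac14+\gamma,\qquad i=1,2.$$

A policy that spends a fraction $\mu$ of its time in state $1$ and plays *move* with frequency $g$ is safe exactly when

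$$|\mu-\tfrac12|\le2\gamma g.\tag{14}$$

The uniform baseline has $\mu=1/(2+\theta)$ and $g=1/2$, so it is strictly safe in every $M_\theta$. In $M_0$ its resistance is $4/p=R$, the Slater constant is $\gamma$, and $J^*=1$.

**Theorem 14.** For every algorithm that is $\delta$-safe on this family, conclusions (a) and (b) of Lemma 12 hold with

$$U_T=\frac1{60}\Big(\frac{R\,T^2\lambda_T}{\gamma^2}\Big)^{1/3}.$$

*Proof.* Mark the pair $(1,\text{move})$, and take $\theta_T=40\gamma U_T/T$ and $n_T=\lfloor4U_T\rfloor$. Condition 1 holds because

$$p\theta_T^2n_T\le\frac{25600\,\gamma^2U_T^3}{RT^2}\le\frac{\lambda_T}6.$$

For condition 2, let a policy play *move* with probability $w_s$ in state $s$, and suppose it is safe in $M_0$. By (14), $\mu\in[1/4,3/4]$, so $w_1,w_2>0$. Its gap equals its move frequency $g$, and flow balance gives $g=2\mu w_1=2(1-\mu)w_2$. Hence $w_1,w_2\le2g$.

In $M_\theta$, the same policy has move frequency at most $2g$. It spends a fraction $\mu_\theta=\mu/(1+\theta(1-\mu))$ of its time in state $1$, so

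$$\mu-\mu_\theta=\frac{\mu(1-\mu)\theta}{1+\theta(1-\mu)}\ge\frac\theta6.$$

If the policy is also safe in $M_\theta$, then (14) gives $\theta/6\le2\gamma g+4\gamma g$, that is, $\theta\le36\gamma g$. This fails when $\theta=\theta_T$ and $g\le U_T/T$.

For condition 3, let $X_t$ count the plays of the marked pair up to time $t$, and let $w_{1,t}=\pi_t(\text{move}|1)$. The process $2^{X_t}\exp(-\sum_{l\le t}w_{1,l})$ is a supermartingale. On $A_T$ we have $\sum_{t\le T}w_{1,t}\le2\Delta(T)\le2U_T$. Therefore $\Pr_0(A_T\setminus E_T)\le e^{2U_T}2^{-4U_T}$, which is at most $1/T$ for large $T$. ∎

Thus the leading term of Theorem 10(ii) is optimal in $T$, $R$, $\gamma$ and $\log(1/\delta)$. On the same CMDP $M_0$, a learner who is given the kernel has regret $O(\sqrt{T\log\log T}/\gamma)$ as $T\to\infty$, by Theorem 10(i). The value $J^*$ is a supremum here, but the bound does not rely on that: comparing instead with the safe policy $w_1=w_2=1/T$ changes the regret by $1$.

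**Remark.** One constraint already forces the same rate in $T$ and $R$. Keep the dynamics and take

$$c=\mathbf 1\{s=2\},\qquad d=\tfrac12,\qquad r=\tfrac12\mathbf 1\{s=2\}+\tfrac12\mathbf 1\{a=\text{work}\}.$$

The baseline $(w_1,w_2)=(1/4,1/2)$ is safe for $\theta\le1/8$ and has resistance $6/p$ in $M_0$. A policy that is safe in $M_0$ has $\mu\ge1/2$ and gap $g=\frac12(\mu-\frac12)+\mu w_1\ge w_1/2$. If $g\le\theta/40$, its odds of being in state $2$ under $M_\theta$ are at least $(1+\theta)\frac{1-\theta/10}{1+\theta/10}>1$, so it is unsafe there. The proof of Theorem 14 then applies with $\gamma$ replaced by $1$ in $U_T$ and $\theta_T$.

## 6 Conclusion

When every executed stationary policy must be safe, the optimal regret is of order $\sqrt{T\log\log T}$ with a known kernel and $T^{2/3}(\log\log T)^{1/3}$ with an unknown one. Both rates improve on the $T^{3/4}$ bound of C-UCRL. C-CAL attains them without a tuned exploration length or an assumption that its programs are feasible.

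Some limitations remain. As in Zheng and Ratliff (2020), safety and regret refer to the long-run averages of the executed policies, and the baseline must visit every state-action pair. The lower-order terms and the constant in the unichain bound are not optimized. We have not proved that the factor $\sqrt{SA}$ in Theorem 10(i) is necessary together with the iterated logarithm. Finally, our proof that the factor $\gamma^{-2/3}$ is necessary uses two constraints, and a single constraint may allow a better dependence on $\gamma$.
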